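\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{R.\arabic{condition}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\Un}{\mathbb U_n}
\newcommand{\bb}{\bm\beta}

\title{A short proof of asymptotic normality for censoring weighted probabilistic index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic index models describe how covariates affect pairwise comparisons of hierarchical survival outcomes. Fang, Cao, Mao, and Li recently proposed three censoring weighted estimators for these models and proved their consistency and asymptotic normality. We give a simpler proof of their theorem under conditions implied by theirs. In all three schemes, each pair has a single response and a single bounded weight. This weight is the conditional expectation of an ordinary inverse probability weight, and the schemes differ only in how long they require the pair to be followed. One count of overlapping triples then linearizes the fitted estimating function. One derivative bound gives the existence, local uniqueness, consistency, and expansion of its root. The proof needs no uniform law of large numbers, no Hoeffding decomposition into canonical terms, and no expansion by outcome component. The same representation gives the known ordering of the three pairwise score variances.
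\end{abstract}

\noindent\textbf{Keywords:} Conditional tie weighting, estimating equations, hierarchical endpoints, inverse probability weighting, probabilistic index model

\section{Introduction}
\label{sec:intro}

Many clinical trials record death together with nonfatal events of lesser importance. Generalized pairwise comparisons \citep{Buyse2010} and the win ratio \citep{Pocock2012} respect this ranking by letting the most important component on which two individuals differ decide their comparison. The probabilistic index model (PIM) of \citet{Thas2012} regresses the result of a comparison on the covariates of the two individuals.

Censoring can hide the result of a comparison. A standard remedy is inverse probability weighting \citep{HT1952}, which \citet{Datta2010} developed for censored U-statistics and \citet{Dong2020} applied to the win ratio. \citet{FangLi2026a} introduced conditional tie weighting (CTW), in which an unconfirmed higher-priority tie enters through its conditional probability. Doubly robust methods for related estimands were studied by \citet{Huang2026} and \citet{FangLi2026b}. For the PIM, \citet{Fang2026} proposed complete history weighting (CHW), resolved comparison weighting (RCW), and a regression version of CTW. Their main result, Theorem 1, states that each fitted equation has a consistent and asymptotically normal local solution.

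Their proof, the only one we know, has several stages. It derives one population identity for CHW and RCW and another for CTW. It obtains uniform convergence of the estimating function and its Jacobian from finite nets and the law of large numbers for U-statistics, and assumes this convergence for the fitted CTW equation. It then expands the weights, one component at a time for CTW. A Hoeffding decomposition of order three handles the censoring estimator, a second of order two handles the pair scores, and a Taylor expansion at the consistent root completes the argument.

In this paper, we shorten the proof by first reducing all three schemes to one equation with one weight and one response for each pair. Because the weight is bounded and does not involve the regression parameter, convergence of the Jacobian is needed at only one point. Sampling variation and estimation of the censoring distribution can also be treated in a single second moment calculation. Our contribution is this reduction and the resulting argument, whose individual tools are known. The overlap count is that of \citet{Hoeffding1948}. The contraction map is a standard form of the local root argument of \citet{Foutz1977}; see also \citet{Jacod2018}. \citet{Fang2026} use the same map, linearize on the same log survival scale, and, like \citet{FangLi2026a}, justify CTW by iterated expectation. They also observe that at most one CTW component is nonzero, and use this to compare variances. We make that observation the starting point of the asymptotic theory.

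\section{The regression model and the observed data}
\label{sec:model}

We use the model of \citet{Fang2026}, with a fixed restriction time $L$ and a fixed number $Q$ of nonfatal components. Individual $i$ has covariates $\bm X_i$, a death time $T_{0i}=D_i$, and nonfatal event times $T_{1i},\ldots,T_{Qi}$ in decreasing order of priority. A nonfatal time is infinite if the event does not precede death. These variables are the \emph{full data}. Put $Y_{qi}=T_{qi}\wedge D_i\wedge L$. The response $H_{ij}$ is $1$, $1/2$, or $0$ according as $(Y_{0i},\ldots,Y_{Qi})$ is lexicographically greater than, equal to, or less than $(Y_{0j},\ldots,Y_{Qj})$.

Let $\bm Z_{ij}\in\mathbb R^p$ be a known function of $(\bm X_i,\bm X_j)$, let $g$ be a link function, and let $V$ be a working variance. With $\mu_{ij}(\bb)=g^{-1}(\bb^\top\bm Z_{ij})$, define
\[
\bm s_{ij}(\bb,h)=\frac{\partial\mu_{ij}(\bb)}{\partial\bb}\,
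\frac{h-\mu_{ij}(\bb)}{V\{\mu_{ij}(\bb)\}},
\qquad
\bm\Psi(\bb)=E\{\bm s_{12}(\bb,H_{12})\}.
\]
The target $\bb^0$ is a root of $\bm\Psi$, and $\bm A=-\dot{\bm\Psi}(\bb^0)$, where a dot denotes the Jacobian in $\bb$. The PIM itself may be misspecified.

Let $C_i$ be the censoring time. Write $S_i(t)=S_C(t\mid\bm X_i^C)=P(C_i\ge t\mid\bm X_i^C)$, where $\bm X_i^C$ is a subvector of $\bm X_i$. The restricted record $\cO_i(L)$ consists of $\bm X_i$, the follow-up time $\widetilde D_i=D_i\wedge C_i\wedge L$, the death indicator $I(D_i\le C_i\wedge L)$, and the types and times of the nonfatal events before $\widetilde D_i$. Nuisance models may be fitted to a longer observed record $\cO_i$. We denote the average over the pairs $1\le i<j\le n$ by $\Un$.

\section{A common form for three weighting schemes}
\label{sec:weights}

\subsection{Complete history and resolved comparison weighting}

Let $\widetilde H_{ij}$ be the result of the comparison when the two records determine it, and $1/2$ otherwise. CHW retains a pair when $R_{ij}^{\rm CHW}=I(C_i\ge Y_{0i},\,C_j\ge Y_{0j})$ equals one. RCW uses $R_{ij}^{\rm RCW}=I(C_i\wedge C_j\ge Y_{0i}\wedge Y_{0j})$. Their pair scores are
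\[
\bm U_{ij}^{\rm CHW}(\bb)=\frac{R_{ij}^{\rm CHW}\,\bm s_{ij}(\bb,\widetilde H_{ij})}{S_i(Y_{0i})S_j(Y_{0j})},
\qquad
\bm U_{ij}^{\rm RCW}(\bb)=\frac{R_{ij}^{\rm RCW}\,\bm s_{ij}(\bb,\widetilde H_{ij})}{S_i(Y_{0i}\wedge Y_{0j})S_j(Y_{0i}\wedge Y_{0j})}.
\]

\subsection{Conditional tie weighting}

For $0\le q\le Q$, let $R_{ij}^{(q)}$ indicate that one member of the pair has a recorded event of type $q$ at a time $t_{ij}^{(q)}<L$ at which the other is alive, under follow-up, and free of that event. An individual censored at $t$ counts as under follow-up at $t$. The associated response $\widetilde H_{ij}^{(q)}$ is $1$ if the event belongs to $j$ and $0$ if it belongs to $i$. We give ties the index $Q+1$. Thus $R_{ij}^{(Q+1)}$ indicates that both individuals are followed through $L$ without any event, $t_{ij}^{(Q+1)}=L$, and $\widetilde H_{ij}^{(Q+1)}=1/2$.

Put $J_i^{(q)}=I(T_{li}>L\text{ for all }0\le l<q)$ and $\omega_i^{(q)}=E\{J_i^{(q)}\mid\cO_i(L)\}$. The CTW score is
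\begin{equation}
\bm U_{ij}^{\rm CTW}(\bb)=\sum_{q=0}^{Q+1}
\frac{R_{ij}^{(q)}\omega_i^{(q)}\omega_j^{(q)}}{S_i(t_{ij}^{(q)})S_j(t_{ij}^{(q)})}\,
\bm s_{ij}(\bb,\widetilde H_{ij}^{(q)}),
\label{eq:ctw}
\end{equation}
where a term is zero when its indicator is zero. This is equation (8) of \citet{Fang2026}, because the factors $\omega$ equal one in the first and last terms whenever those terms are present. The fitted values $\widehat\omega_i^{(q)}$ are the same conditional probabilities under a fitted joint model for the event times. Like the true values, they are $0$ or $1$ when the record determines $J_i^{(q)}$.

Let $\kappa=\kappa_{ij}$ be the smallest $q$ for which either restricted record contains an event of type $q$, with $\kappa=Q+1$ if there is none. The terms of \eqref{eq:ctw} with $q<\kappa$ have $R_{ij}^{(q)}=0$, and those with $q>\kappa$ have $\omega_i^{(q)}\omega_j^{(q)}=\widehat\omega_i^{(q)}\widehat\omega_j^{(q)}=0$. Only the term $q=\kappa$ remains, under both the true and the fitted model.

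\subsection{One weight and one response for each pair}

With $a_{ij}$, $t_{ij}$, and $h_{ij}$ as in Table \ref{tab:common}, every scheme has the form
\begin{equation}
\bm U_{ij}(\bb)=w_{ij}\,\bm s_{ij}(\bb,h_{ij}),
\qquad w_{ij}=\frac{a_{ij}}{\pi_{ij}},
\qquad \pi_{ij}=S_i(t_{ij})S_j(t_{ji}).
\label{eq:common}
\end{equation}
Hats denote substitution of $\widehat S_C$ and $\widehat\omega$. The estimator solves $\widehat{\bm\Psi}_n(\bb)=\bm0$, where
\[
\widehat{\bm\Psi}_n(\bb)=\Un\{\widehat w_{ij}\,\bm s_{ij}(\bb,h_{ij})\}.
\]

\begin{table}[ht]
\centering
\caption{The three schemes in the form \eqref{eq:common}. When the observation indicator is zero, we set $t_{ij}=t_{ji}=0$ and $h_{ij}=1/2$. The last column depends only on the full data.}
\label{tab:common}
\medskip
\begin{tabular}{lllll}
\toprule
Scheme & $a_{ij}$ & $t_{ij}$ & $h_{ij}$ & Required follow-up $\tau_{ij}$\\
\midrule
CHW & $R_{ij}^{\rm CHW}$ & $\widetilde D_i$ & $\widetilde H_{ij}$ & $D_i\wedge L$\\[3pt]
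RCW & $R_{ij}^{\rm RCW}$ & $\widetilde D_i\wedge\widetilde D_j$ & $\widetilde H_{ij}$ & $D_i\wedge D_j\wedge L$\\[3pt]
CTW & $R_{ij}^{(\kappa)}\omega_i^{(\kappa)}\omega_j^{(\kappa)}$ & $t_{ij}^{(\kappa)}$ & $\widetilde H_{ij}^{(\kappa)}$ & the deciding time\\
\bottomrule
\end{tabular}
\end{table}

To define the last entry, let $\nu=\nu_{ij}$ be the smallest $q$ with $T_{qi}\wedge T_{qj}<L$. The \emph{deciding time} is $T_{\nu i}\wedge T_{\nu j}$. If there is no such $q$, then $\nu=Q+1$ and the deciding time is $L$. For each scheme, put
\[
G_{ij}=I(C_i\ge\tau_{ij},\ C_j\ge\tau_{ji}),
\qquad \Pi_{ij}=S_i(\tau_{ij})S_j(\tau_{ji}).
\]
The ordinary inverse probability weight is $G_{ij}/\Pi_{ij}$. For CTW it need not be observable. The following lemma shows that, in all three schemes, $w_{ij}$ is its conditional expectation given the two restricted records.

\begin{lemma}
\label{lem:weight}
Assume Condition \ref{c:sampling} of Appendix \ref{app:conditions}. For each scheme,
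\[
a_{ij}=E\{G_{ij}\mid\cO_i(L),\cO_j(L)\}.
\]
Almost surely on $\{G_{ij}=1\}$, we have $h_{ij}=H_{ij}$, $\pi_{ij}=\Pi_{ij}$, and, for CTW, $\kappa=\nu$. Consequently, if a bounded function $f$ of the two restricted records agrees on $\{G_{ij}=1\}$ with a bounded function $f^*$ of the full data of the pair, then
\begin{equation}
E(w_{ij}f\mid\bm X_i,\bm X_j)=E(f^*\mid\bm X_i,\bm X_j).
\label{eq:transfer}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:weight}. After this lemma, the asymptotic argument makes no use of the hierarchy.

\section{Asymptotic normality and comparison of variances}
\label{sec:theory}

Fix one of the schemes and write $\bm U_{ij}=\bm U_{ij}(\bb^0)$. Let $\cI(\cO;t,\bm x)$ be the influence function of $\log\widehat S_C(t\mid\bm x)$ in Condition \ref{c:censoring}. The influence of individual $k$ on $\log\widehat\pi_{ij}$ is
\[
\cI_{ijk}=\cI(\cO_k;t_{ij},\bm X_i^C)+\cI(\cO_k;t_{ji},\bm X_j^C).
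\]
Define
\[
\bm r(\cO_1)=E(\bm U_{12}\mid\cO_1),\qquad
\bm b_C(\cO_3)=-E(\bm U_{12}\cI_{123}\mid\cO_3),\qquad
\bm b=\bm b_C+\bm b_J,\qquad \bm\psi=2\bm r+\bm b.
\]
Here $\bm b_J$ is the joint model contribution in Condition \ref{c:joint} for CTW, and is zero for CHW and RCW. Following \citet{Fang2026}, let $m_n=\lfloor n/2\rfloor$, $\bm\zeta_{ij}=\bm U_{ij}+\{\bm b(\cO_i)+\bm b(\cO_j)\}/2$, and
\begin{equation}
\bm B=\lim_{n\to\infty}\frac{4m_n}{n^2(n-1)^2}\sum_{i<j}\sum_{k<l}
I(\{i,j\}\cap\{k,l\}\ne\varnothing)\,E(\bm\zeta_{ij}\bm\zeta_{kl}^\top).
\label{eq:B}
\end{equation}

\begin{theorem}
\label{thm:main}
Assume Conditions \ref{c:sampling}--\ref{c:censoring} of Appendix \ref{app:conditions} and, for CTW, Condition \ref{c:joint}. There is a $\delta>0$ such that, with probability tending to one, $\widehat{\bm\Psi}_n$ has exactly one root $\widehat\bb$ with $\|\widehat\bb-\bb^0\|\le\delta$. This root is consistent, and
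\begin{equation}
\widehat\bb-\bb^0=\bm A^{-1}\frac1n\sum_{i=1}^n\bm\psi(\cO_i)+o_p(n^{-1/2}).
\label{eq:linear}
\end{equation}
The limit \eqref{eq:B} exists and equals $\operatorname{Var}\{\bm\psi(\cO_1)\}/2$, and
\[
\sqrt{m_n}\,(\widehat\bb-\bb^0)\overset{d}{\longrightarrow}N(\bm0,\bm A^{-1}\bm B\bm A^{-\top}).
\]
\end{theorem}

Appendix \ref{app:conditions} checks that our conditions follow from Conditions C.1--C.7 of \citet{Fang2026} for CHW and RCW, and from their Conditions G.1--G.4 for CTW. Theorem \ref{thm:main} therefore contains their Theorem 1 for all three schemes. It is proved in Appendix \ref{app:main}.

Lemma \ref{lem:weight} also gives their Theorem 2, which compares the pair scores at the true weights. For scheme $\star$, let $\bm\Gamma^\star=\operatorname{Var}(\bm U_{ij}^\star\mid\bm X_i,\bm X_j)$, and write $\bm v^{\otimes2}=\bm v\bm v^\top$.

\begin{theorem}
\label{thm:variance}
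Assume Condition \ref{c:sampling}, including its CTW requirements. Then
\begin{align*}
\bm\Gamma^{\rm CHW}-\bm\Gamma^{\rm RCW}
&=E\left[\left(\frac1{\Pi_{ij}^{\rm CHW}}-\frac1{\Pi_{ij}^{\rm RCW}}\right)
\bm s_{ij}(\bb^0,H_{ij})^{\otimes2}\Biggm|\bm X_i,\bm X_j\right]\succeq\bm0,\\
\bm\Gamma^{\rm RCW}-\bm\Gamma^{\rm CTW}
&=E\left[I(1\le\kappa\le Q)\,w_{ij}\left\{\frac1{S_i(L)S_j(L)}-w_{ij}\right\}
\bm s_{ij}(\bb^0,h_{ij})^{\otimes2}\Biggm|\bm X_i,\bm X_j\right]\succeq\bm0,
\end{align*}
where $w_{ij}$ and $h_{ij}$ in the second line are those of CTW.
\end{theorem}

The proof is in Appendix \ref{app:variance}. Splitting the second line by the value of $\kappa$ gives the sum over nonfatal components in the original statement.

\section{Discussion}
\label{sec:discussion}

The three schemes arise from one construction with successively shorter required follow-up. This explains both their common target and the ordering of their pairwise variances. Once they are written in the form \eqref{eq:common}, a single argument covers all three. Apart from elementary inequalities and Slutsky's lemma, it uses only the central limit theorem for independent and identically distributed vectors and Banach's fixed point theorem. It also shows that several of the original assumptions can be dropped. These are the global identification in C.2, the moments of order greater than two, the assumed existence and positive definiteness of $\bm B$ in C.6, and the uniform convergence assumed in G.1.

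The original theorem takes the expansions of the nuisance estimators as hypotheses, and we do the same. \citet{Fang2026} separately give sufficient conditions for these expansions under Cox and copula models, and prove consistency of a sandwich estimator. Those results are not part of the theorem and are neither used nor reproved here. As they point out, the ordering in Theorem \ref{thm:variance} concerns a single pair and does not by itself order the covariance matrices of the three estimators.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Overview of the appendix}

Section \ref{app:conditions} states the conditions. Sections \ref{app:weight} and \ref{app:main} contain the complete proof of Theorem \ref{thm:main}, and Section \ref{app:variance} proves Theorem \ref{thm:variance}. Vectors carry the Euclidean norm and derivatives the corresponding operator norms.

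\section{Regularity conditions}
\label{app:conditions}

\begin{condition}[Sampling and censoring]
\label{c:sampling}
The individuals are independent and identically distributed. For $t\in[0,L]$, the probability of $C_i\ge t$ given the full data of individual $i$ is $S_i(t)$, and $S_i(t)\ge\epsilon>0$ almost surely. For CTW, the $\omega_i^{(q)}$ are the true conditional probabilities, and the events $T_{qi}=T_{qj}<\infty$ for $i\ne j$, $T_{qi}=L$, and $T_{qi}=C_i<D_i\wedge L$ have probability zero for every $q$.
\end{condition}

\begin{condition}[Regression score]
\label{c:score}
On a closed ball $\mathcal B_0$ of positive radius centered at $\bb^0$, the score $\bm s_{12}(\bb,h)$ is twice continuously differentiable in $\bb$. The score and these two derivatives are bounded by a constant $c$, almost surely and uniformly over $\bb\in\mathcal B_0$ and $h\in[0,1]$. Also, $\bm\Psi(\bb^0)=\bm0$, $\bm A$ is nonsingular, and $\bm U_{12}=\bm U_{21}$.
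\end{condition}

\begin{condition}[Censoring estimator]
\label{c:censoring}
Uniformly over $t\in[0,L]$ and $\bm x$ in the support of $\bm X_1^C$,
\[
\log\frac{\widehat S_C(t\mid\bm x)}{S_C(t\mid\bm x)}
=\frac1n\sum_{k=1}^n\cI(\cO_k;t,\bm x)+o_p(n^{-1/2}),
\]
and the left side is uniformly $O_p(n^{-1/2})$. The function $\cI$ is measurable and has mean zero for each $(t,\bm x)$. Moreover, $\bm U_{12}\cI_{123}$ is square integrable, and $\bm U_{12}\cI_{121}$ and $\bm U_{12}\cI_{122}$ are integrable.
\end{condition}

\begin{condition}[Joint model estimator, CTW only]
\label{c:joint}
The fitted probabilities satisfy
\[
\Un\sum_{q=1}^Q|\widehat\omega_i^{(q)}\widehat\omega_j^{(q)}-\omega_i^{(q)}\omega_j^{(q)}|^2=o_p(1).
\]
Let $\bm M_n(\mathcal S^*)$ and $\bm M(\mathcal S^*)$ be the pair average and the expectation of \eqref{eq:ctw} at $\bb^0$, with the true $S_C$ and with the probabilities $\omega$ computed from a fixed joint survival function $\mathcal S^*$. For the true function $\mathcal S$ and its estimate $\widehat{\mathcal S}$,
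\begin{align*}
\bm M(\widehat{\mathcal S})-\bm M(\mathcal S)&=\frac1n\sum_{i=1}^n\bm b_J(\cO_i)+o_p(n^{-1/2}),\\
(\bm M_n-\bm M)(\widehat{\mathcal S})-(\bm M_n-\bm M)(\mathcal S)&=o_p(n^{-1/2}),
\end{align*}
where $\bm b_J(\cO_1)$ is square integrable with mean zero.
\end{condition}

Each condition follows from the hypotheses of Theorem 1 of \citet{Fang2026}. Condition \ref{c:sampling} is their C.1, together with the continuity and correct specification assumptions included in G.1. For Condition \ref{c:score}, their C.2--C.5, or G.1 for CTW, give an interior root, symmetry, and nonsingularity. They also require $\bm Z_{12}$ to be bounded, $g^{-1}$ and $V$ to have three continuous derivatives, and $V$ to be bounded away from zero. The score and its first two derivatives are then continuous in $(\bb,\bm Z_{12},h)$ on a compact set, and hence bounded.

The kernel $-\bm U_{ij}\cI_{ijk}$ is their censoring derivative $\dot{\bm U}_{C,ij}[\cI(\cO_k;\cdot,\cdot)]$, since only component $\kappa$ contributes for CTW. Thus our $\bm b_C$ and $\bm B$ are the same as theirs, and Condition \ref{c:censoring} for CTW is part of G.2. For CHW and RCW, C.7 gives the expansion and makes $\sup_{t,\bm x}|\cI(\cO_1;t,\bm x)|$ square integrable. The required moments follow because $\|\bm U_{12}\|\le c\epsilon^{-2}$. The three requirements of Condition \ref{c:joint} are contained in G.2, G.3, and G.4, respectively.

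\section{Representation of the weights}
\label{app:weight}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
For CHW and RCW, $a_{ij}=G_{ij}$ by definition. For CHW, $G_{ij}=1$ exactly when each record ends at $L$ or with a recorded death. Both restricted histories are then complete, and $\widetilde D_i=\tau_{ij}$. For RCW, $G_{ij}=1$ exactly when the common follow-up $\widetilde D_i\wedge\widetilde D_j$ ends at $L$ or with a recorded death, and this time is then $\tau_{ij}$. If it is less than $L$ and just one individual dies at that time, that individual is seen to lose. Otherwise both restricted histories are complete. In both schemes, therefore, $G_{ij}$ is observed, and $(h_{ij},\pi_{ij})=(H_{ij},\Pi_{ij})$ when $G_{ij}=1$.

For CTW, discard the null events in Condition \ref{c:sampling}. Component $\nu$ then determines $H_{ij}$, with a tie when $\nu=Q+1$. We claim that
\begin{equation}
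G_{ij}=R_{ij}^{(\kappa)}J_i^{(\kappa)}J_j^{(\kappa)}.
\label{eq:G}
\end{equation}
Suppose $G_{ij}=1$. Neither individual has an event of a type $q<\nu$ by time $L$, and both are followed to the deciding time. The deciding event, or the tie, is therefore recorded, so $\kappa=\nu$ and the right side is one. Conversely, suppose the right side is one. The factors $J$ give $\nu\ge\kappa$. The factor $R$ says that the pair's first event of type $\kappa$ occurs before $L$ with both individuals under follow-up or, if $\kappa=Q+1$, that both are followed through $L$. Hence $\nu=\kappa$ and $G_{ij}=1$. This proves \eqref{eq:G}. It also shows that on $\{G_{ij}=1\}$ the recorded comparison is the deciding one, so $(h_{ij},\pi_{ij})=(H_{ij},\Pi_{ij})$. Since $\kappa$ and $R_{ij}^{(\kappa)}$ are observed and the individuals are independent, the conditional expectation of \eqref{eq:G} given the restricted records is $R_{ij}^{(\kappa)}\omega_i^{(\kappa)}\omega_j^{(\kappa)}=a_{ij}$.

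In every scheme, Condition \ref{c:sampling} makes $\Pi_{ij}$ the conditional expectation of $G_{ij}$ given the full data of the pair. Conditioning on the restricted records in the first equality below, and on the full data in the last, gives
\[
E\left(\frac{a_{ij}f}{\pi_{ij}}\Bigm|\bm X_i,\bm X_j\right)
=E\left(\frac{G_{ij}f}{\pi_{ij}}\Bigm|\bm X_i,\bm X_j\right)
=E\left(\frac{G_{ij}f^*}{\Pi_{ij}}\Bigm|\bm X_i,\bm X_j\right)
=E(f^*\mid\bm X_i,\bm X_j).\qedhere
\]
\end{proof}

\section{Consistency and asymptotic normality}
\label{app:main}

We now prove Theorem \ref{thm:main} for all three schemes at once. Positivity gives $\pi_{ij}\ge\epsilon^2$ and $0\le w_{ij}\le\epsilon^{-2}$. The bounds in Condition \ref{c:score} allow $\bm\Psi$ to be differentiated under the expectation. Applying \eqref{eq:transfer} to the score and its Jacobian therefore gives
\begin{equation}
E(\bm U_{12})=\bm0,\qquad E\{w_{12}\,\dot{\bm s}_{12}(\bb^0,h_{12})\}=-\bm A.
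\label{eq:means}
\end{equation}

\subsection{Effect of fitting the weights}

Put $d_{ij}=\log(\widehat\pi_{ij}/\pi_{ij})$. Since $\widehat w_{ij}=\widehat a_{ij}e^{-d_{ij}}/\pi_{ij}$, we have the identity
\begin{equation}
\widehat w_{ij}=w_{ij}(1-d_{ij})+\frac{\widehat a_{ij}-a_{ij}}{\pi_{ij}}+\Delta_{ij},
\qquad
\Delta_{ij}=w_{ij}(e^{-d_{ij}}-1+d_{ij})+\frac{\widehat a_{ij}-a_{ij}}{\pi_{ij}}(e^{-d_{ij}}-1).
\label{eq:what}
\end{equation}
Condition \ref{c:censoring} gives $\max_{i<j}|d_{ij}|=O_p(n^{-1/2})$. Also, $\Un|\widehat a_{ij}-a_{ij}|=o_p(1)$. For CTW this follows from Condition \ref{c:joint} and the Cauchy--Schwarz inequality, and otherwise $\widehat a_{ij}=a_{ij}$. Hence
\begin{equation}
\Un|\Delta_{ij}|=O_p(n^{-1})+o_p(1)\,O_p(n^{-1/2})=o_p(n^{-1/2}),
\qquad \Un|\widehat w_{ij}-w_{ij}|=o_p(1).
\label{eq:small}
\end{equation}

Multiply \eqref{eq:what} by the bounded vector $\bm s_{ij}(\bb^0,h_{ij})$ and average over pairs. In the first term, $d_{ij}=n^{-1}\sum_k\cI_{ijk}+o_p(n^{-1/2})$ uniformly over pairs. The second term is zero for CHW and RCW. For CTW it averages to $\bm M_n(\widehat{\mathcal S})-\bm M_n(\mathcal S)$, which is expanded by adding the last two equations of Condition \ref{c:joint}. Thus
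\begin{equation}
\widehat{\bm\Psi}_n(\bb^0)=\frac1n\sum_{k=1}^n\Un\{\bm U_{ij}(1-\cI_{ijk})\}
+\frac1n\sum_{i=1}^n\bm b_J(\cO_i)+o_p(n^{-1/2}).
\label{eq:triple}
\end{equation}

\subsection{Projection of the fitted estimating function}

For $i<j$ and any $k$, define
\[
\bm\rho_{ijk}=\bm U_{ij}(1-\cI_{ijk})-\bm r(\cO_i)-\bm r(\cO_j)-\bm b_C(\cO_k).
\]
We show that the average of these $n^2(n-1)/2$ vectors is $O_p(n^{-1})$. Those with $k\in\{i,j\}$ are integrable and form a fraction $2/n$ of the terms, so their contribution has expected norm $O(n^{-1})$.

For distinct indices, $E(\cI_{ijk}\mid\cO_i,\cO_j)=0$. By \eqref{eq:means} and symmetry, $\bm U_{ij}(1-\cI_{ijk})$ therefore has mean zero, and its conditional means given $\cO_i$, $\cO_j$, and $\cO_k$ are the three subtracted terms. In particular, $\bm r$ and $\bm b_C$ are centered and square integrable, and $\bm\rho_{ijk}$ has conditional mean zero given any one record. Two such vectors sharing at most one index are independent given the shared record, if any, and hence orthogonal. Each of the $O(n^3)$ triples shares two or more indices with only $O(n)$ triples. By the Cauchy--Schwarz inequality, the sum of these vectors has second moment $O(n^4)$, so its contribution to the average is also $O_p(n^{-1})$. Equation \eqref{eq:triple} becomes
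\begin{equation}
\widehat{\bm\Psi}_n(\bb^0)=\frac1n\sum_{i=1}^n\bm\psi(\cO_i)+o_p(n^{-1/2}),
\label{eq:score}
\end{equation}
where $\bm\psi(\cO_1)$ is centered and square integrable.

\subsection{Existence and expansion of the root}

Let $\bm F_n(\bb)=\bb+\bm A^{-1}\widehat{\bm\Psi}_n(\bb)$, whose fixed points are the roots of $\widehat{\bm\Psi}_n$. Its Jacobian is
\[
\dot{\bm F}_n(\bb)=\bm A^{-1}\left[\bm A+\Un\{\widehat w_{ij}\,\dot{\bm s}_{ij}(\bb,h_{ij})\}\right].
\]
For $\bb\in\mathcal B_0$, replacing $\widehat w_{ij}$ by $w_{ij}$ changes the pair average by at most $c\,\Un|\widehat w_{ij}-w_{ij}|$, which is $o_p(1)$ by \eqref{eq:small}. Replacing $\bb$ by $\bb^0$ then changes it by at most $c\epsilon^{-2}\|\bb-\bb^0\|$. The resulting average has mean $-\bm A$ by \eqref{eq:means}. Its entries have variance $O(n^{-1})$, because the terms are bounded and disjoint pairs are independent. Consequently,
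\begin{equation}
\|\dot{\bm F}_n(\bb)\|\le\eta_n+c_1\|\bb-\bb^0\|\qquad(\bb\in\mathcal B_0),
\label{eq:derivative}
\end{equation}
where $c_1=c\epsilon^{-2}\|\bm A^{-1}\|$ and $\eta_n=o_p(1)$ does not depend on $\bb$.

Choose $\delta>0$ no larger than $1/(4c_1)$ or the radius of $\mathcal B_0$. Put $\bm v_n=\bm F_n(\bb^0)-\bb^0=\bm A^{-1}\widehat{\bm\Psi}_n(\bb^0)$, which is $O_p(n^{-1/2})$ by \eqref{eq:score}. With probability tending to one, $\eta_n\le1/4$ and $\|\bm v_n\|\le\delta/2$. On this event, $\bm F_n$ has Lipschitz constant at most $1/2$ on the ball $\|\bb-\bb^0\|\le\delta$. It maps this ball into itself, because
\[
\|\bm F_n(\bb)-\bb^0\|\le\tfrac12\|\bb-\bb^0\|+\|\bm v_n\|.
\]
By Banach's theorem it has a unique fixed point $\widehat\bb$ in the ball, which is measurable as the limit of the iterates from $\bb^0$. The last inequality at $\widehat\bb$ gives $\|\widehat\bb-\bb^0\|\le2\|\bm v_n\|$, proving consistency. Using \eqref{eq:derivative} on the segment from $\bb^0$ to $\widehat\bb$, we obtain
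\[
\|\widehat\bb-\bb^0-\bm v_n\|=\|\bm F_n(\widehat\bb)-\bm F_n(\bb^0)\|
\le2\|\bm v_n\|\,(\eta_n+2c_1\|\bm v_n\|)=o_p(n^{-1/2}).
\]
Together with \eqref{eq:score}, this proves \eqref{eq:linear}.

\subsection{The limiting covariance}

Let $\bm\Sigma=\operatorname{Var}\{\bm\psi(\cO_1)\}$. Since $m_n/n\to1/2$, equation \eqref{eq:linear} and the central limit theorem show that $\sqrt{m_n}(\widehat\bb-\bb^0)$ converges in distribution to $N(\bm0,\bm A^{-1}\bm\Sigma\bm A^{-\top}/2)$. In \eqref{eq:B}, the identical pairs contribute $O(n^{-1})$. Each of the $n(n-1)(n-2)$ terms with exactly one shared index equals $\bm\Sigma/4$, by conditional independence and $E(\bm\zeta_{12}\mid\cO_1)=\bm\psi(\cO_1)/2$. Hence
\[
\bm B=\lim_{n\to\infty}\frac{m_n(n-2)}{n(n-1)}\,\bm\Sigma=\tfrac12\bm\Sigma,
\]
which completes the proof of Theorem \ref{thm:main}.\qed

\section{Comparison of the pairwise variances}
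\label{app:variance}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
All expectations in this proof are conditional on $(\bm X_i,\bm X_j)$. Write $\bm s=\bm s_{ij}(\bb^0,h_{ij})$ and $\bm s_*=\bm s_{ij}(\bb^0,H_{ij})$. These are bounded given the covariates, so \eqref{eq:transfer} applies. It shows that the three scores have the common mean $E(\bm s_*)$, and it remains to compare second moments.

For CHW and RCW, $w_{ij}^2=w_{ij}/\pi_{ij}$. Taking $f=\bm s^{\otimes2}/\pi_{ij}$ in \eqref{eq:transfer} gives $E(\bm U_{ij}^{\otimes2})=E(\bm s_*^{\otimes2}/\Pi_{ij})$. This proves the first identity, and its sign follows from $\tau_{ij}^{\rm CHW}\ge\tau_{ij}^{\rm RCW}$.

Now let $w_{ij}$, $\pi_{ij}$, $G_{ij}$, and $\bm s$ refer to CTW. Put $\lambda=\pi_{ij}$ if $\kappa=0$, and $\lambda=S_i(L)S_j(L)$ otherwise. On $\{G_{ij}=1\}$ we have $\kappa=\nu$, and therefore $\lambda=\Pi_{ij}^{\rm RCW}$. By \eqref{eq:transfer}, the RCW second moment equals $E(w_{ij}\bm s^{\otimes2}/\lambda)$. Thus
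\[
\bm\Gamma^{\rm RCW}-\bm\Gamma^{\rm CTW}=E\{w_{ij}(\lambda^{-1}-w_{ij})\,\bm s^{\otimes2}\}.
\]
This matrix is positive semidefinite because $0\le w_{ij}\le\pi_{ij}^{-1}\le\lambda^{-1}$. When $\kappa$ is $0$ or $Q+1$, the weight is either $0$ or $\lambda^{-1}$, so the integrand vanishes. This gives the second identity.
\end{proof}

\end{document}
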